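# How Many Parameter Values Does a Bayesian Risk Markov Decision Process Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference convex programming algorithm of Lin and Zhou for Bayesian risk Markov decision processes (BR-MDPs) requires a finite parameter space, so a continuous prior must first be discretized. We determine the price of this step for every regular $d$-parameter exponential family on a box, with a prior density bounded above and away from zero. We require one finite prior to preserve normalized values to accuracy $\epsilon$ for all finite MDPs and all optimized certainty equivalents with a given Lipschitz bound. For discount factor $\gamma\ge1/2$ and small $\epsilon$, order $(1-\gamma)^{-d/2}\epsilon^{-2d/(d+3)}$ parameter values are necessary, and this many suffice up to a power of $\log(1/\epsilon)$. For families with independent coordinates, product grids need order $((1-\gamma)\epsilon)^{-d/2}$ points, so they are suboptimal when $d\ge2$. Risk-neutral planning needs only polylogarithmically many values in $1/\epsilon$. The lower bounds use a fixed finite list of risk measures, and we show that a single CVaR cannot replace this list for every family.

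## 1 Introduction

A Bayesian risk MDP treats the unknown parameter of an MDP as random and applies a risk measure to its posterior at every stage (Lin, Ren, and Zhou 2022). Lin and Zhou (2025) approach the infinite-horizon problem by approximate bilevel difference convex programming (ABDCP). Their algorithm keeps one degenerate belief for each parameter value, so it needs a finite parameter space. They justify this by noting that a continuous space can be discretized as finely as desired, and their experiments use product grids.

The number $K$ of parameter values governs the size of the method. The belief simplex has dimension $K-1$, and the first program already has at least $K$ constraints per state-action pair. However, it is not clear how large $K$ must be. A finite prior is chosen once, is reweighted by every data sequence, and enters a nonlinear risk evaluation at every stage. Its errors might compound geometrically, add up, or cancel.

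We show that they add up, and we find the error per stage. Throughout, the noise follows a regular exponential family on a box, the prior density is bounded above and away from zero, and $H=1/(1-\gamma)\ge2$. The finite prior must serve a class of risk measures, just as Lin and Zhou use one grid for the expectation and for two levels of conditional value-at-risk (CVaR).

We make two contributions. First, we prove that error $\epsilon H$ requires $K\ge cH^{d/2}\epsilon^{-2d/(d+3)}$ for small $\epsilon$. This holds for a fixed finite list of risk measures, even when the finite prior is chosen with knowledge of the MDP. Second, we construct a finite prior that matches the bound up to a power of $\log(1/\epsilon)$, with no loss in $H$.

Section 2 reviews earlier work and the model. Section 3 states the lower bound and the construction. Section 4 compares discretizations, and Section 5 concludes. All proofs are in the appendix.

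## 2 Background

### 2.1 Related Literature

Much of the approximation theory for Bayesian control discretizes the set of *beliefs*. Examples are the covering bounds of Hsu, Lee, and Rong (2007), the posterior sets of Lin and Zhou (2025), and the hyper-parameter scheme of Ma, Chen, and Xu (2024). We study the step that comes before ABDCP, in which the *parameter space* is made finite, and we use none of that algorithm's guarantees. Wasserstein quantization, the usual tool in stochastic programming, takes order $\epsilon^{-d}$ points for one distribution (see Pflug and Pichler 2026). Ma, Wu, and Yang (2024) find sharp logarithmic rates for approximating a Gaussian mixture by a finite one. That problem corresponds to the risk-neutral case, where we use the same local moment matching.

The exponent $2d/(d+3)$ is known from the approximation of zonoids by zonotopes, a static and linear problem. The lower bound there is due to Bourgain, Lindenstrauss, and Milman (1989). The upper bounds are due to Bourgain and Lindenstrauss (1988), Matoušek (1996), and Siegel (2023). We borrow the following ideas:

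- random moment matching in small cells, from Bourgain and Lindenstrauss;
- the Radon transform estimate of Mao, Siegel, and Xu (2024);
- test functions that vanish at the quadrature nodes, from Bakhvalov (1959);
- summation of conditional variances, as in Azar, Munos, and Kappen (2013).

Our problem differs from the static one in three respects. A risk measure chooses its own thresholds, so it does not directly reveal the linear integrals that the zonoid bound concerns. One finite measure must also serve all posteriors. Finally, the errors must be followed through a nested recursion, from above and from below. We know of no earlier lower bound on $K$ for BR-MDPs.

### 2.2 Preliminary: Bayesian Risk MDPs

An MDP has finitely many states and actions. Its next state and its stage cost, which lies in $[0,1]$, are known functions of the state, the action, and an observed noise $\xi\sim f(\cdot;\theta)$. We fix $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$.

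For a prior $B$, let $B_t$ be the posterior after $\xi_1,\dots,\xi_t$. An initial state $s$ and a deterministic history-dependent policy $\pi$ determine stage costs $\chi_t(\xi_1,\dots,\xi_{t+1})$. The value $V^\pi(s,B)=V_0^B$ is given by the bounded solution of
$$V_t^B=\rho_{B_t}\big(\mathbb E_\theta[\chi_t+\gamma V_{t+1}^B]\big).$$
Here $\mathbb E_\theta$ averages over $\xi_{t+1}$, and the risk measure $\rho_{B_t}$ acts on $\theta\sim B_t$. All values lie in $[0,H]$.

**Assumption 2.1.** The family $f(\xi;\theta)=\exp(\vartheta(\theta)\cdot T(\xi)-\Lambda(\theta))$ is a minimal exponential family with open natural parameter space, parametrized by its mean $\theta=\mathbb E_\theta T$. The parameter space $\Theta$ is a compact $d$-dimensional box of mean parameters. The prior $\mu$ has a density on $\Theta$ that is bounded above and away from zero.

This assumption is in force throughout. It covers products of Bernoulli, Poisson, exponential, and Gaussian location families. After rescaling $T$ we take $\Theta=[0,1]^d$. Standard properties of these families are that $\vartheta$ and $\Lambda$ are analytic near $\Theta$ and that, on $\Theta$,
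$$c|\theta-\theta'|^2\le \mathrm{KL}(\theta\|\theta')\le C|\theta-\theta'|^2,\qquad \mathbb E_\theta e^{c|T|}\le C.\tag{1}$$
If $\bar T_t$ is the sample mean of $T$ and $\mathcal L_t$ is the likelihood, then
$$\log\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta_0)}=-t\,\mathrm{KL}(\theta_0\|\theta)+t(\bar T_t-\theta_0)\cdot(\vartheta(\theta)-\vartheta(\theta_0)).\tag{2}$$

### 2.3 Preliminary: Risk Measure

Fix $\kappa>1$. Let $\mathcal R$ be the class of optimized certainty equivalents (Ben-Tal and Teboulle 2007)
$$\rho_P(Z)=\min_\phi\{\phi+\mathbb E_P\,\ell(Z-\phi)\},$$
where $\ell$ is convex, nondecreasing, and $\kappa$-Lipschitz, with $\min_x(\ell(x)-x)=0$. These have the parametric form used by Lin and Zhou. They include the expectation and $\mathrm{CVaR}_\alpha$ for $\alpha\le1-1/\kappa$.

Each $\rho_P$ is $\kappa$-Lipschitz in $L^1(P)$ and satisfies
$$0\le\rho_P(Z)-\mathbb E_PZ\le\kappa\,\mathbb E_P|Z-\mathbb E_PZ|.\tag{3}$$
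At each bounded $Z$ it has a subgradient $q$, with $0\le q\le\kappa$ and $\mathbb E_Pq=1$, such that
$$\rho_P(Z')\ge\rho_P(Z)+\mathbb E_P[q(Z'-Z)]\quad\text{for all bounded }Z'.\tag{4}$$
One can take for $q$ a convex combination of the one-sided derivatives of $\ell$ at $Z-\phi$, with $\phi$ optimal. This choice can be made measurably in the history.

Given such densities $q_t$ with respect to $B_t$, the *tilted law* $\mathbb Q$ draws $\xi_{t+1}$ from $\int f(\cdot;\theta)q_t(\theta)B_t(d\theta)$. The choice $q_t\equiv1$ gives the predictive law $\mathbb P^B$.

Constants $c,C>0$ may change between lines. They depend only on the family, the box, the bounds on the prior density, and $\kappa$.

## 3 Lower Bound, Algorithm and Analysis

### 3.1 Error in a Single Stage

The first lemma shows that a fixed list of risk measures detects every discrete approximation of a continuous distribution.

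**Lemma 3.1 (Detection).** For each $a\ge1$ there are a finite set $\mathcal R_1\subset\mathcal R$ and $c>0$, depending only on $a,d,\kappa$, with the following property. Let $P$ be a compactly supported distribution on $\mathbb R^d$ whose density satisfies
$$a^{-1}\mathbf 1\{|x|\le4\}\le p(x)\le ae^{-|x|/a}.$$
Let $P'$ be a finitely supported distribution with at most $m$ atoms in the unit ball. Then
$$\max_{\rho\in\mathcal R_1}\sup_{|v|\le1}|\rho_P(v\cdot x)-\rho_{P'}(v\cdot x)|\ge c(m+1)^{-(d+3)/(2d)}.$$
The set $\mathcal R_1$ contains the expectation, and each of its losses $\ell$ is piecewise linear with at most two kinks.

Varying $|v|$ moves the two kinks across the distribution. One kink has twice the weight of the other, which prevents their errors from cancelling everywhere.

### 3.2 Lower Bound on the Number of Parameter Values

The next lemma turns errors at many stages into one large error. Let $k=\lceil H\rceil$. For a bounded payoff $F(\xi_1,\dots,\xi_{2k})$, define
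$$\mathcal V_{2k}^B=F,\qquad \mathcal V_t^B=\rho_{B_t}(\gamma\,\mathbb E_\theta\mathcal V_{t+1}^B).$$

**Lemma 3.2 (Accumulation).** Let $U(\xi)\in\mathbb R^d$ be bounded and let $u(\theta)=\mathbb E_\theta U$. Suppose that a prior $\nu$ on $\Theta$, a risk measure $\rho\in\mathcal R$, and $p,\Delta\in(0,1]$ satisfy
$$\frac1k\sum_{t=k}^{2k-1}\mathbb P^\mu\Big(\sup_{|v|\le40\sqrt H}|\rho_{\mu_t}(v\cdot u)-\rho_{\nu_t}(v\cdot u)|>\Delta\Big)\ge p.$$
Then some payoff with $|F|\le C_0H$ has $|\mathcal V_0^\mu-\mathcal V_0^\nu|\ge c_0H\Delta$, either under $\rho$ or under the expectation. The constants $c_0,C_0$ may also depend on $p$ and $U$.

After about $H$ observations the posterior has width $H^{-1/2}$, so it typically sees at most order $K/H^{d/2}$ atoms. The two lemmas then give the main result.

**Theorem 3.3.** There are a finite set $\mathcal R_0\subset\mathcal R$ and $c>0$, both independent of $\gamma$ and $K$, such that the following holds for all $\gamma\in[1/2,1)$ and $K\ge1$.

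(i) There is a finite one-action MDP for which every prior $\nu$ on $\Theta$ with at most $K$ atoms satisfies
$$\max_{\rho\in\mathcal R_0}\max_s|V(s,\mu)-V(s,\nu)|\ge cH\big(1+K/H^{d/2}\big)^{-(d+3)/(2d)}.$$

(ii) Suppose that the family is a product of $d$ one-parameter families. Then the same statement holds with exponent $-2/d$ for all $\nu$ supported on a product grid with at most $K$ points, whatever its spacing and weights.

The error also changes decisions.

**Corollary 3.4.** In each case of Theorem 3.3 there is a finite two-action MDP with the following property. For every such $\nu$, there are $\rho\in\mathcal R_0$ and an initial state at which every $\nu$-optimal policy is suboptimal for $\mu$ by at least one third of the stated bound.

### 3.3 A Matching Discretization

For a cube $D$, let $\|F\|_*$ be the supremum of $|F|$ on the complex polydisc that has the same center and radius twice the side of $D$. We consider functions $F$ that are holomorphic there and real on $D$.

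**Lemma 3.5 (Quadrature).** Let $P$ be $\mu$ conditioned on a cube $D\subset\Theta$, and let $0<\delta<1/2$. There is a distribution $P'$ on $D$ such that
$$\Big|\int F_+\,d(P-P')\Big|\le\delta\|F\|_*\quad\text{for all such }F.\tag{5}$$
It can be chosen in either of two ways:

(a) with at most $C\delta^{-2d/(d+3)}\log^{d(d+1)/(d+3)}(1/\delta)$ atoms;

(b) on a uniform grid with at most $C\delta^{-d/2}$ points.

Moreover, (c) if (5) is required only for $F\ge0$ on $D$, then $C\log^d(1/\delta)$ atoms suffice.

> **Algorithm 1: Finite Prior Construction**
>
> **input:** prior $\mu$, integer $N$, tolerance $\delta$
>
> 1. Divide $\Theta$ into $N^d$ equal cubes, called cells.
> 2. In each cell $D$, obtain $P'_D$ from Lemma 3.5.
>
> **output:** $\nu=\sum_D\mu(D)P'_D$

The resulting error in one stage is controlled by the standard deviation of the continuation value. Put $S_t=t\,\mathrm{dist}(\bar T_t,\Theta)$, with $S_0=0$, and
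$$\Gamma_t=\Big(1+\frac{S_t}{\sqrt{t+1}}\Big)\exp\Big(\frac{S_t}N+\frac{t+1}{N^2}\Big).$$

**Lemma 3.6 (One-Stage Error).** There is a constant $C$ such that the following holds for all $N\ge C$ and all histories. Let $\nu$ be the output of Algorithm 1, let $g(\xi)\in[0,H]$, and let $Z(\theta)=\mathbb E_\theta g$. Let $\sigma_t$ be the conditional standard deviation of $g(\xi_{t+1})$ under any tilted law of $\mu$ or $\nu$. Then
$$|\rho_{\mu_t}(Z)-\rho_{\nu_t}(Z)|\le C\,\Gamma_t^C\,\frac\delta N\Big(\sigma_t+\frac H{\sqrt{t+1}}\Big).$$
This holds for all $\rho\in\mathcal R$ with versions (a) and (b) of Lemma 3.5, and for the expectation with version (c).

**Theorem 3.7.** For $0<\epsilon<1/2$ there is a prior $\nu$ on $\Theta$ with at most
$$CH^{d/2}\epsilon^{-2d/(d+3)}\log^{d(d+1)/(d+3)}(1/\epsilon)$$
atoms such that $|V^\pi(s,\mu)-V^\pi(s,\nu)|\le\epsilon H$ for every MDP, state, policy, and $\rho\in\mathcal R$. A uniform grid with $C(H/\epsilon)^{d/2}$ points also suffices. For the expectation alone, $CH^{d/2}\log^d(1/\epsilon)$ atoms suffice.

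In particular, every $\nu$-optimal policy is $2\epsilon H$-optimal for $\mu$.

## 4 Comparison of Discretizations

Table 1 collects the bounds for $\epsilon$ below a constant that does not depend on $\gamma$.

| Support | Risk measures | Necessary | Sufficient |
|---|---|---|---|
| arbitrary | $\mathcal R$ | $H^{d/2}\epsilon^{-2d/(d+3)}$ | the same, times a power of $\log(1/\epsilon)$ |
| product grid | $\mathcal R$ | $H^{d/2}\epsilon^{-d/2}$ (product families) | $H^{d/2}\epsilon^{-d/2}$ |
| arbitrary | expectation | not studied | $H^{d/2}\log^d(1/\epsilon)$ |

*Table 1: Number of parameter values for error $\epsilon H$, up to constants.*

**Risk aversion changes the dependence on accuracy**: it is polylogarithmic for the expectation and polynomial for $\mathcal R$. For $d=1$ the number required for $\mathcal R$ has exact order $\sqrt{H/\epsilon}$.

**Product grids are suboptimal**: the optimal exponent of $1/\epsilon$ is below $2$ in every dimension. The inventory and path planning problems of Lin and Zhou have $d=5$ and $d=8$. In these dimensions the exponent falls from $5/2$ to $5/4$ and from $4$ to $16/11$. The constants depend on $d$, so this comparison is asymptotic.

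**A single CVaR can be easier**: Theorem 3.3 becomes false if $\mathcal R_0$ is replaced by one CVaR, as the following example shows.

**Proposition 4.1.** For Bernoulli noise, a fixed $\mathrm{CVaR}_\alpha$, and $0<\epsilon<1/2$, error $\epsilon H$ is achieved for all MDPs and policies by a prior with $O(H^2\log^2(1/\epsilon))$ atoms.

## 5 Conclusion

Under Assumption 2.1, we determined the size of a finite parameter space that serves the class $\mathcal R$, exactly in the horizon and up to a logarithmic factor in the accuracy. The lower bound applies to any method that replaces the prior by one such finite prior, however well it solves the resulting problem. Two questions remain open. One is whether the logarithmic factor is needed when $d\ge2$. The other is the sharp rate when the finite prior may be tailored to a single risk measure.

## References

- Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
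- Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4.
- Ben-Tal, A.; and Teboulle, M. 2007. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17.
- Bourgain, J.; and Lindenstrauss, J. 1988. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64.
- Bourgain, J.; Lindenstrauss, J.; and Milman, V. 1989. Approximation of zonoids by zonotopes. *Acta Math.* 162.
- Hsu, D.; Lee, W. S.; and Rong, N. 2007. What makes some POMDP problems easy to approximate? *NeurIPS*.
- Lin, Y.; Ren, Y.; and Zhou, E. 2022. Bayesian risk Markov decision processes. *NeurIPS*.
- Lin, Y.; and Zhou, E. 2025. Approximate bilevel difference convex programming for Bayesian risk Markov decision processes. *AAAI*. arXiv:2301.11415.
- Ma, W.; Chen, Z.; and Xu, H. 2024. A Bayesian composite risk approach for stochastic optimal control and Markov decision processes. arXiv:2412.16488.
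- Ma, Y.; Wu, Y.; and Yang, P. 2024. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- Mao, T.; Siegel, J. W.; and Xu, J. 2024. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
- Matoušek, J. 1996. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.
- Ogryczak, W.; and Ruszczyński, A. 2002. Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.* 13.
- Pflug, G. Ch.; and Pichler, A. 2026. Approximation of multistage stochastic processes. arXiv:2611.35763.
- Siegel, J. W. 2023. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

## Appendix: Technical Proofs

### Proof of Lemma 3.1

Let $\lambda=\min(1,\kappa-1)/3$. We will choose a small $\tau>0$ and then a large integer $n\ge8$. In this proof, only constants written $C_n$ depend on these choices.

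The set $\mathcal R_1$ consists of the expectation and the risk measures with the following losses, for $b\in\frac1n\mathbb Z$:
$$\ell_b(x)=(1-\lambda b)x+\lambda x_+\qquad(0<b<1),$$
$$\ell_b^\pm(x)=(1-\lambda b)x+\lambda x_++2\lambda(x\mp\tau)_+-\text{const}\qquad(0<b<3).$$
All slopes lie in $[0,\kappa]$, and the constant is chosen so that $\min(\ell(x)-x)=0$. Let $\Delta$ be the maximum in the lemma. We may assume $\Delta\le n^{-1/2}$.

Fix a unit vector $v$ and put $X=v\cdot x$. Under either distribution, define
$$R(y)=\mathbb E(X-y)_+,\qquad L(\beta)=\inf_y\{\beta y+R(y)\}\quad(0\le\beta\le1).$$
We use the standard duality between these functions (Ogryczak and Ruszczyński 2002). The function $L$ is concave, with $L(0)=0$ and $L(1)=\mathbb EX$. For $0<\beta<1$, the minimizers $y$ are the supergradients of $L$ at $\beta$. They are the quantiles satisfying $\Pr(X>y)\le\beta\le\Pr(X\ge y)$. Conversely, $R(y)=\max_\beta\{L(\beta)-\beta y\}$, attained at $\beta=\Pr(X>y)$.

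Write $e=L_P-L_{P'}$ and $r_v=R_P-R_{P'}$.

*Step 1: a coarse bound.* The loss $\ell_b$ gives $\rho(X)=(1-\lambda b)\mathbb EX+\lambda L(b)$. Hence $|e(j/n)|\le C\Delta$ for $0\le j\le n$. Since $\mathbb E_PX^2\le C$, the function $L_P$ is $\frac12$-Hölder. On each grid interval, the concave function $L_{P'}$ lies between its chord and the extension of a neighboring chord. Therefore
$$\|r_v\|_\infty\le\|e\|_\infty\le Cn^{-1/2}.\tag{6}$$

The indicator of $[y,y+\tau]$ lies below a trapezoid supported on $[y-\tau,y+2\tau]$. This trapezoid is a combination of four hinges $(\,\cdot-y')_+$ with coefficients $\pm1/\tau$. Since $X$ has a bounded density under $P$, both distributions satisfy
$$\Pr(y\le X\le y+\tau)\le C\tau+Cn^{-1/2}/\tau<1/4\quad\text{for all }y,\tag{7}$$
once $\tau$ is small and $n$ is large.

*Step 2: a fine bound.* Let $J=[1/n,1-1/n]$ and $\beta\in J$. Choose $b\in\frac1n\mathbb Z$ so that $\beta'=b-2\beta$ lies in $[1/n,2/n]$ if $\beta\ge1/2$, and in $[1-2/n,1-1/n]$ otherwise. Then $0<b<3$, $\beta'\in J$, and $|\beta-\beta'|\ge1/4$. Put
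$$W(z)=\min_y\{by+R(y)+2R(y+z)\}.$$
The substitution $y'=y+z$ separates the variables and gives
$$\min_z\{W(z)+2\beta z\}=L(\beta')+2L(\beta).\tag{8}$$
The minimum is attained at the difference of the quantiles at levels $\beta$ and $\beta'$. The closed interval between them has probability at least $1/4$, so $|z|\ge\tau$ by (7). Also $|z|\le Cn$, because $L$ is concave and bounded by $C$. Both facts hold under both distributions.

For $\tau\le|z|\le Cn$, take $s=\tau/|z|$ and the loss $\ell_b^\pm$ with the sign of $z$. Then
$$\rho(sX)=s\big[(1-\lambda b)\mathbb EX+\lambda W(z)\big]-\text{const}.$$
Thus $|W_P(z)-W_{P'}(z)|\le C_n\Delta$ on this range, and (8) gives
$$|2e(\beta)+e(\beta')|\le C_n\Delta.$$
Taking the supremum over $\beta\in J$ yields $\sup_J|e|\le C_n\Delta$.

For $|y|\le2$, under either distribution, (6) gives
$$\Pr(X>y)\ge R(y)-R(y+1)\ge P(X>3)-Cn^{-1/2}\ge1/n$$
when $n$ is large. Likewise $\Pr(X\le y)\ge1/n$. The maximizers in the formula for $R(y)$ therefore lie in $J$, and
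$$|r_v(y)|\le C_n\Delta\qquad(|y|\le2).\tag{9}$$

*Step 3: a test function.* Divide a cube inscribed in the unit ball into between $2(m+1)$ and $C(m+1)$ equal subcubes. At least half have no atom of $P'$ in their interior. Place a rescaled copy of a fixed smooth nonnegative bump, of height one, in each of these, and call the sum $\psi$. Then
$$\int\psi\,d(P-P')\ge c,\qquad\|\psi\|_1\le C,\qquad\int|\zeta|^{d+3}|\hat\psi(\zeta)|^2d\zeta\le C(m+1)^{(d+3)/d}.$$
The last bound follows by scaling for integer Sobolev orders, and then by interpolation.

Fourier inversion in polar coordinates gives $\psi(x)=\int_{|v|=1}g_v(v\cdot x)\,dv$, where
$$g_v(y)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\omega|^{d-1}\hat\psi(\omega v)e^{i\omega y}d\omega.$$
By Plancherel's theorem, $\iint|g_v''|^2\,dy\,dv\le C(m+1)^{(d+3)/d}$.

Up to a constant, $g_v$ is the $(d-1)$st derivative of the marginal of $\psi$ along $v$ when $d$ is odd, and of its Hilbert transform when $d$ is even. That marginal is supported in $[-1,1]$ and has $L^1$ norm at most $C$. Hence $|g_v^{(j)}(y)|\le C|y|^{-d-j}$ for $|y|\ge2$ and $j\le2$. Integration by parts gives $g_v(z)=\int g_v''(y)(z-y)_+dy$.

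Use (9) and Cauchy–Schwarz on $|y|\le2$, and (6) elsewhere, to obtain
$$c\le\iint g_v''(y)\,r_v(y)\,dy\,dv\le C_n\Delta(m+1)^{(d+3)/(2d)}+Cn^{-1/2}.$$
Choose $n$ so that the last term is at most $c/2$. ∎

### Proof of Lemma 3.2

Note that $\gamma^{2k}\ge4^{-4}$. Suppose first that the probabilities of some event in the first $2k$ observations differ by more than $p/16$ under $\mathbb P^\mu$ and $\mathbb P^\nu$. Then $H$ times its indicator proves the claim under the expectation. So assume that their total variation distance is at most $p/16$.

Let $\mathrm{Var}(B_t)$ denote the trace of the posterior covariance. The posterior mean minimizes expected squared error, so comparison with $\bar T_t$ gives, for every prior $B$ on $\Theta$,
$$\mathbb E^B\,\mathrm{Var}(B_t)\le C/t.\tag{10}$$

Order $\{A,B\}=\{\mu,\nu\}$ so that the events
$$G_t=\{\rho_{B_t}(v\cdot u)-\rho_{A_t}(v\cdot u)>\Delta\ \text{ for some }|v|\le40\sqrt H\}$$
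have average $\mathbb P^\mu$-probability at least $p/2$. For a small constant $\eta$, split $\{k,\dots,2k-1\}$ into intervals with lengths in $[\eta k/3,\eta k+1]$. On one of them, $I$, the average is still at least $p/2$.

*The payoff.* Define recursively
$$Y_t=\sum_{j<t}\gamma^j\big[v_j\cdot U(\xi_{j+1})-\rho_{A_j}(v_j\cdot u)\big].$$
Here $v_t$ is a witness for $G_t$ if $t\in I$, $G_t$ occurs, and $\max_{j\le t}|Y_j|\le C_1H$. Otherwise $v_t=0$. Witnesses can be selected measurably from a countable dense set.

Set $F=\gamma^{-2k}Y_{2k}$. The increments of $Y$ are at most $C\sqrt H$, so $|F|\le C_0H$. Backward induction and translation invariance give $\mathcal V_t^A=\gamma^{-t}Y_t$, and hence $\mathcal V_0^A=0$.

Under $\mathbb P^A$, the martingale part of $Y$ has $L^2$ norm at most $CH$. By (3), the drift at time $t\in I$ is at most $C\sqrt{H\,\mathrm{Var}(A_t)}$ in absolute value. Doob's inequality and (10) give $\mathbb E^A\max_t|Y_t|\le CH$, with $C$ independent of $C_1$. Choose $C_1$ so that the threshold is crossed with probability at most $p/16$.

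*Its value under $B$.* Let $q_t$ be a subgradient of $\rho_{B_t}$ at $v_t\cdot u$, with $q_t=1$ when $v_t=0$. Let $\mathbb Q$ be the tilted law. By (4), the process $D_t=\gamma^t\mathcal V_t^B-Y_t$ satisfies
$$D_t\ge\gamma^t\Delta\mathbf 1\{v_t\ne0\}+\mathbb E^{\mathbb Q}_tD_{t+1},\qquad D_{2k}=0.$$
Thus $\mathcal V_0^B\ge4^{-4}\Delta\sum_{t\in I}\mathbb Q(v_t\ne0)$.

By joint convexity of relative entropy and (1), the one-step relative entropy of $\mathbb P^B$ with respect to $\mathbb Q$ is at most
$$\iint\mathrm{KL}(\theta\|\theta')\,q_t(\theta')\,B_t(d\theta)B_t(d\theta')\le C\,\mathrm{Var}(B_t).$$
Up to the last time in $I$, the two laws differ in at most $|I|-1\le\eta k$ transitions. By (10) and Pinsker's inequality, their total variation distance up to that time is at most $C\sqrt\eta$. Choose $\eta$ to make this at most $p/16$.

Passing from $\mathbb Q$ to $\mathbb P^B$ to $\mathbb P^A$, removing the threshold, and passing to $\mathbb P^\mu$ now gives $\mathbb Q(v_t\ne0)\ge\mathbb P^\mu(G_t)-p/4$ for $t\in I$. Therefore $\mathcal V_0^B\ge4^{-5}p\Delta|I|\ge c_0H\Delta$. ∎

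### Proof of Theorem 3.3

*A bounded statistic.* Let $U_i=T_i\mathbf 1\{|T_i|\le M\}$ and $u(\theta)=\mathbb E_\theta U$. By (1), the Jacobian of $u$ tends uniformly to the identity as $M\to\infty$. Fix $M$ so that the difference has norm at most $1/2$. Then $u$ is bi-Lipschitz, and the image of a ball of radius $r$ in $\Theta$ contains the ball of radius $r/2$ about the image of its center.

*A typical posterior sees few atoms.* Fix $\nu$ with at most $K$ atoms. Divide $\Theta$ into $N^d$ equal cells, with $N=\lceil\sqrt H\rceil$. At time $t\in[k,2k)$, select a cell nearest to $\bar T_t$ and let $\theta_0$ be its center. Call the history good if $|\bar T_t-\theta_0|\le C/N$. By Chebyshev's inequality, this has $\mathbb P^\mu$-probability at least $3/4$.

On a good history, (1) and (2) give
$$-C-CN^2|\theta-\theta_0|^2\le\log\frac{\mathcal L_t(\theta)}{\mathcal L_t(\theta_0)}\le C-cN^2|\theta-\theta_0|^2.$$
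Put $x=20N(u(\theta)-u(\theta_0))$. Under $\mu_t$, the density of $x$ is at least $c$ on the ball of radius $5$ and at most $Ce^{-c|x|^2}$ everywhere. So Lemma 3.1 applies with a constant $a$. Moreover, $|x|\le1$ forces $\theta$ into the interior of the selected cell.

On a good history the selected cell has posterior mass at least $c$. For a fixed cell $D$ we have $\mathbb E^\mu\mu_t(D)=\mu(D)\le CN^{-d}$. Hence the probability that the history is good and selects $D$ is at most $CN^{-d}$. By Markov's inequality, with probability at least $1/2$ the history is good and the selected cell has at most $CK/N^d$ atoms in its interior.

Lemma 3.1 and the pigeonhole principle now give some $\rho\in\mathcal R_1$ that satisfies the hypothesis of Lemma 3.2 with
$$p=\frac1{2|\mathcal R_1|},\qquad\Delta=c\big(1+K/H^{d/2}\big)^{-(d+3)/(2d)}.$$
Let $F$ be the resulting payoff.

*A finite MDP.* The value $\mathcal V_0^B$ is $\kappa^{2k}$-Lipschitz in $F$ for the $L^1(\mathbb P^B)$ norm. Losing at most half the gap, we may therefore assume that $F$ depends on each $\xi_t$ only through a finite partition of the noise space.

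Consider the chain that records the first $2k$ partition labels at no cost, and then pays $1/2+F/(2C_0H)$ at every later stage. Its costs lie in $[0,1]$. Under the risk measure $Z\mapsto\rho(2C_0Z)/(2C_0)$, its value is
$$\gamma^{2k}H/2+\mathcal V_0^B/(2C_0).$$
Let $\mathcal R_0$ consist of these rescalings of the members of $\mathcal R_1$. It is a subset of $\mathcal R$ that does not depend on $\gamma$, $K$, or $\nu$.

*One MDP for all $\nu$.* The value of each such chain is weakly continuous in the prior. Indeed, weak convergence of priors implies weak convergence of the posteriors at every history. If the values at time $t+1$ converge pointwise, then their expectations converge uniformly in $\theta$, since these expectations are equi-Lipschitz. The values at time $t$ then converge as well.

The priors with at most $K$ atoms form a weakly compact set. So finitely many chains witness half the gap for all of them. Their disjoint union proves (i).

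*Product grids.* Some coordinate $i$ of the grid takes at most $K^{1/d}$ values. For a product family, $u_i$ depends only on $\theta_i$. Apply Lemma 3.1 in dimension one to $x_i$, and add the corresponding risk measures to the list.

The probability that the history is good and the selected cell has a given $i$th side is at most $C/N$. We may therefore take $m=CK^{1/d}/N$, which gives $\Delta=c(1+K^{1/d}/N)^{-2}$. The priors on product grids with at most $K$ points also form a compact set, so the rest of the argument is unchanged. ∎

### Proof of Corollary 3.4

Add initial states $(s,z)$, with $z$ in a sufficiently fine finite subset of $[0,1]$. One action behaves as the original chain does at $s$. The other pays $z$ at every stage forever. For the $s$ and $\rho$ given by Theorem 3.3, choose $zH$ in the middle third of the interval between $V(s,\mu)$ and $V(s,\nu)$. The two priors then prefer different actions, and the loss under $\mu$ is at least one third of the gap. ∎

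### Proof of Lemma 3.5

Rescale $D$ to have side one, and let $\|F\|_*\le1$. By Cauchy's estimates, $G=F_++C|x|^2$ is convex and $C$-Lipschitz on $D$. Divide $D$ into $M^d$ equal subcubes. Let $a_j$ be the uniform distance from $F_+$ to the affine functions on subcube $j$. We claim that
$$a_j\le C/M,\qquad\sum_ja_j\le CM^{d-2}.\tag{11}$$

The first bound is the Lipschitz property. For the second, subtract from $G$ a supporting affine function at the center $x_j$ of the subcube. The difference is nonnegative and is largest at a vertex, so
$$a_j\le\frac C{M^2}+\sum_{\sigma\in\{\pm1\}^d}\Big[G\big(x_j+\tfrac\sigma{2M}\big)+G\big(x_j-\tfrac\sigma{2M}\big)-2G(x_j)\Big].$$
For each $\sigma$, the centers lie on at most $dM^{d-1}$ lines in direction $\sigma$. Along each line the slope of $G$ is monotone and bounded, so the second differences sum to at most $C/M$. This proves (11).

If the part of $P$ in subcube $j$ is replaced by a measure there with the same mass and first moments, then $\int F_+$ changes by at most $CM^{-d}a_j$.

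(b) Move the mass of each subcube to its vertices with multilinear interpolation weights. By (11), the total error is at most $CM^{-2}$.

(a) First make $P$ finitely supported by moving mass at most $M^{-d-3}$ within each subcube. On this support, the nonnegative measures in a subcube with the given mass and first moments form a polytope. Its vertices have at most $d+1$ atoms. Independently in each subcube, draw a random vertex whose mean is the given measure.

For fixed $F$, the error is a sum of independent centered terms. By (11), their squared ranges sum to at most $CM^{-d-3}$.

Truncating the Taylor series of $F$ at degree $j$ has error at most $C2^{-j}$ on $D$. Rounding the coefficients shows that $\{\|F\|_*\le1\}$ has a uniform $M^{-d-3}$-net of size $\exp(C\log^{d+1}M)$. By Hoeffding's inequality and a union bound, some outcome has error at most
$$CM^{-(d+3)/2}\log^{(d+1)/2}M$$
for all $F$. It has at most $(d+1)M^d$ atoms, which gives (a).

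(c) By Carathéodory's theorem, $Cj^d$ atoms match all moments up to degree $j$. Take $j$ of order $\log(1/\delta)$ and use the Taylor bound. ∎

In all three cases, applying (5) to $F+\|F\|_*$ also gives
$$\Big|\int F\,d(P-P')\Big|\le2\delta\|F\|_*.\tag{12}$$

### Proof of Lemma 3.6

Write $n=t+1$ and $S=S_t$. Write $a\lesssim b$ for $a\le C\Gamma_t^Cb$, with $C$ independent of $N$. Note that $1/N\lesssim1/\sqrt n$.

Let $\hat\theta$ maximize $\mathcal L_t$ on $\Theta$, and define the following functions of $\theta$:
$$w=\mathcal L_t(\theta)/\mathcal L_t(\hat\theta),\qquad x=|\theta-\hat\theta|,\qquad r=1+\sqrt n\,x.$$

*Step 1: the likelihood.* Apply (2) at $\theta=\hat\theta$, with $\theta_0$ the projection of $\bar T_t$ on $\Theta$. The left side is nonnegative, so $t|\hat\theta-\theta_0|\le CS$ and hence $t|\bar T_t-\hat\theta|\le CS$. Applying (2) again with base point $\hat\theta$ gives
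$$-Ctx^2-CSx\le\log w\le\min(0,-ctx^2+CSx).\tag{13}$$

The gradient of $\log w$ is $t\,D\vartheta(\theta)^\top(\bar T_t-\theta)$. This formula holds on a fixed complex neighborhood of $\Theta$, which contains the polydiscs of all cells when $N\ge C$. On the polydisc of a cell containing $\theta$, the function $\log w$ therefore differs from $\log w(\theta)$ by at most
$$h(\theta)=C(S+tx+t/N)/N\lesssim r\sqrt n/N.$$
For the norm of that cell it follows that
$$\|w\|_*\le w(\theta)e^{h(\theta)},\qquad\|w-w(\theta)\|_*\le w(\theta)h(\theta)e^{h(\theta)}.\tag{14}$$

We next show that
$$\int r^3we^h\,d\mu\lesssim n^{-d/2}\lesssim\int we^{-h}\,d\mu.\tag{15}$$
This is trivial for $t=0$, so let $t\ge1$ and take a large constant $C'$. The region $tx\le C'S$ has volume $\lesssim n^{-d/2}$, and on it $r^3we^h\lesssim1$. Outside this region, (13) gives $\log w\le-ctx^2/2$. Since $Ctx/N\le ctx^2/4+C''t/N^2$, we have $we^h\lesssim e^{-ctx^2/4}$ there. This proves the first inequality. For the second, integrate only over $x\le1/(\sqrt n+S)$, where $w\ge c$ and $e^h\lesssim1$.

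The priors $\mu$ and $\nu$ allot the same mass to each cell. So (15) implies, for $B\in\{\mu,\nu\}$,
$$n^{-d/2}\lesssim\int w\,dB,\qquad\int r^3\,dB_t\lesssim1.\tag{16}$$

*Step 2: the continuation value.* Let
$$\sigma(\theta)=\min_{z\in[0,H]}\big\|(g-z)\sqrt{f(\cdot;\theta)}\big\|_2$$
be the standard deviation of $g$ under $\theta$. The squared Hellinger distance is at most the relative entropy, so $\sigma$ is $CH$-Lipschitz by (1). The law of total variance gives $\int\sigma q_t\,dB_t\le\sigma_t$. With $\omega=\sigma_t+H/\sqrt n$, (16) now yields $\sigma(\theta)\lesssim r\omega$.

For small complex $\zeta$, Cauchy–Schwarz and (1) give
$$|Z(\theta+\zeta)-Z(\theta)|=\Big|\mathbb E_\theta\Big[(g-Z(\theta))\Big(\frac{f(\xi;\theta+\zeta)}{f(\xi;\theta)}-1\Big)\Big]\Big|\le C|\zeta|\,\sigma(\theta).$$
Using this on the polydisc, and along the segment from $\hat\theta$ to $\theta$, we get
$$\|Z-Z(\theta)\|_*\lesssim r\omega/N,\qquad|Z(\theta)-Z(\hat\theta)|\lesssim r^2\omega/\sqrt n.\tag{17}$$

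*Step 3: hinge functions.* Fix $y\in\mathbb R$ and put $G=(Z-y)_+-\int(Z-y)_+d\mu_t$. By (16) and (17), $|G|\lesssim r^2\omega/\sqrt n$.

On a cell $D$ we can write $G=(Z-y')_++a$, where $y'$ is the point of $Z(D)$ nearest to $y$ and $a$ is a constant. With $r$ evaluated at any $\theta\in D$,
$$\|Z-y'\|_*\lesssim r\omega/N,\qquad|a|\lesssim r^2\omega/\sqrt n.$$
Since $w>0$, on $D$ we have
$$wG=\big(w(Z-y')\big)_++a\,(w-w(\theta))+\text{const}.$$
By (5), (12), and (14), the contribution of $D$ to $|\int wG\,d(\mu-\nu)|$ is
$$\lesssim\mu(D)\,\frac{\delta\omega}N\,r(\theta)^3w(\theta)e^{h(\theta)}.$$
Average this bound over $\theta\in D$ under $\mu$, sum over the cells, and use (15). Since $\int wG\,d\mu=0$, dividing by $\int w\,d\nu$ and using (16) gives
$$\Big|\int(Z-y)_+\,d(\mu_t-\nu_t)\Big|\lesssim\frac{\delta\omega}N\quad\text{for all }y.$$

On the range of $Z$, each $\ell(Z-\phi)$ is a constant plus a mixture of hinges of total weight at most $\kappa$. The bound is uniform in $\phi$, so it passes to $\rho$.

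For the expectation only $y=0$ is needed. Then $w(Z-y')\ge0$ on each cell, so version (c) of Lemma 3.5 suffices. ∎

### Proof of Theorem 3.7

Run Algorithm 1 with $N=\lceil C_2\sqrt H\rceil$ and $\delta=c_2\epsilon$, where $C_2$ is large and $c_2$ is small. Lemma 3.5 gives the stated numbers of atoms.

Fix the MDP, the state, the policy, and $\rho$. Let $\{A,B\}=\{\mu,\nu\}$ in either order, and put
$$g_t=\chi_t+\gamma V_{t+1}^A,\qquad Z_t=\mathbb E_\theta g_t,\qquad e_t=|\rho_{A_t}(Z_t)-\rho_{B_t}(Z_t)|.$$
Let $q_t$ be a subgradient of $\rho_{B_t}$ at $Z_t$. All expectations below are under the resulting tilted law. Applying (4) with $Z'=\mathbb E_\theta[\chi_t+\gamma V_{t+1}^B]$, and then with $Z'=0$, gives
$$V_t^A-V_t^B\le e_t+\gamma\mathbb E_t[V_{t+1}^A-V_{t+1}^B],\qquad\mathbb E_tg_t\ge V_t^A-e_t.\tag{18}$$
Hence $V_0^A-V_0^B\le\mathcal E:=\sum_t\gamma^t\mathbb Ee_t$. This sum is finite because $e_t\le H$.

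*Total variance.* Let $\sigma_t^2$ be the conditional variance of $g_t$. By convexity, $g_t^2\le H+\gamma(V_{t+1}^A)^2$. By (18), $(\mathbb E_tg_t)^2\ge(V_t^A)^2-2He_t$. Subtracting and telescoping gives
$$\sum_t\gamma^t\,\mathbb E\sigma_t^2\le H^2+2H\mathcal E\le(H+\mathcal E)^2.\tag{19}$$

*Moments of $\Gamma_t$.* Each one-step law is a mixture of members of the family. So the conditional mean of $T(\xi_{t+1})$ lies in the convex set $\Theta$. It follows that $S_t\le|M_t|$, where
$$M_t=\sum_{j\le t}\big(T(\xi_j)-\mathbb E_{j-1}T(\xi_j)\big).$$
By (1), this martingale satisfies $\mathbb Ee^{\lambda|M_t|}\le Ce^{C\lambda^2t}$ for $0\le\lambda\le c$. Fix an exponent $j$. Use this bound with $\lambda=c/\sqrt{t+1}$ and with $\lambda=2j/N$, and combine the two by Cauchy–Schwarz. If $C_2$ is large enough in terms of $j$, we obtain
$$\mathbb E\Gamma_t^j\le C_je^{C_j(t+1)/N^2}\le C_j'\gamma^{-t/2}.\tag{20}$$
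Take $j$ to be twice the exponent in Lemma 3.6, which does not depend on $N$.

*Summation.* We have $\sum_t\gamma^{t/2}\le2H$ and $\sum_t\gamma^{t/2}(t+1)^{-1/2}\le C\sqrt H$. Lemma 3.6, Cauchy–Schwarz, (19), and (20) therefore give
$$\mathcal E\le\frac{C\delta}N\Big[\sqrt H\,(H+\mathcal E)+H^{3/2}\Big]\le C\delta(H+\mathcal E).$$
For small $c_2$ this implies $\mathcal E\le\epsilon H$. Both orders of $A$ and $B$ are allowed, which proves the theorem. ∎

### Proof of Proposition 4.1

Let $n=\lceil H\log(1/\epsilon)\rceil$. Histories of length less than $n$ produce $O(n^2)$ distinct likelihoods $\mathcal L$. For each one, cut $\Theta$ at the $\alpha$ and $1-\alpha$ quantiles of the corresponding posterior of $\mu$. By Carathéodory's theorem, some prior $\nu$ with $O(n^2)$ atoms matches the integrals of $\mathcal L$ and $\theta\mathcal L$ over all these pieces.

For $t<n$, the posteriors $\mu_t$ and $\nu_t$ then give the same $\mathrm{CVaR}_\alpha$ to $\theta$ and to $-\theta$, and hence to every affine function. For Bernoulli noise, every $\mathbb E_\theta g$ is affine in $\theta$. The two recursions thus use the same operators for $n$ stages, and their values differ by at most $\gamma^nH\le\epsilon H$. ∎
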